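# Metropolis-Adjusted Gaussian Discretizations of Diffusions with Given Stationary Distributions: Sharp Limits in Dimension, Conditioning and Tails

Claude

*Autonomous unpublished manuscript*

**Abstract**

A density \(\pi\) is stationary for many diffusions, and a good diffusion coefficient can make convergence faster, or independent of the starting point. We ask how much of this gain survives in a Hastings–Metropolis chain with one Gaussian candidate distribution at each state. The candidate mean and covariance may be arbitrary measurable functions, chosen with full knowledge of \(\pi\).

For large \(d\) and \(2\le\kappa\le d\) we construct \(\pi\propto e^{-V}\) on \(\mathbb R^d\), with \(I\preceq\nabla^2V\preceq\kappa I\) and \(\operatorname{tr}\nabla^2V\le 2d\), on which every such chain needs at least of order \(\sqrt{\kappa d}/\log^3d\) steps from some warm start. The ordinary Langevin algorithm is therefore minimax optimal among these chains on this class, up to logarithms.

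We also show, for positive continuous densities, that no such chain is uniformly ergodic if \(\log\pi(x)=o(|x|^2)\). If \(-\log\pi(x)\asymp|x|^\beta\) with \(0<\beta<2\), the best achievable convergence time from a distant point \(x\) is asymptotically \(2\log\log|x|/\log\frac{2}{2-\beta}\).

KEYWORDS: Markov chain Monte Carlo, diffusions, Langevin models, position-dependent preconditioning, minimax lower bounds, uniform ergodicity

AMS Subject Classifications: 60J05, 60J22, 65C05

## 1 Introduction

Stramer and Tweedie [18] showed that the Langevin diffusion is often a poor choice among the diffusions with stationary density \(\pi\). In one dimension, a state-dependent coefficient gives uniform ergodicity even for polynomial tails. They then looked for discretizations which keep these rates, using Gaussian steps whose mean and variance both depend on the state, and in [19] they used such steps as Hastings–Metropolis candidates. Manifold Langevin algorithms [9] and higher order Langevin candidates [8] have the same form. We determine limits on what any algorithm of this form can achieve.

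Our main result, Theorem 3.1, concerns high dimensions. It gives a smooth strongly log-concave target, with condition number at most \(\kappa\le d\), on which no choice of mean, covariance and acceptance rule improves on order \(\sqrt{\kappa d}\) steps by more than logarithmic factors. This matches the upper bound of Chen and Gatmiry [5] for the Metropolis-adjusted Langevin algorithm (MALA), on the class whose Hessian has trace at most \(2d\).

The closest lower bounds known to us concern particular candidates. Chewi et al. [7], Lee, Shen and Tian [12], and Wu, Schmidler and Chen [22] treat MALA, and [12] also Hamiltonian Monte Carlo, using Gaussian targets and oscillating perturbations of them. Vogrinc and Kendall [21] use rough random product targets for MALA and random walk Metropolis. Brown and Jones [3] allow an arbitrary mean with a fixed covariance, and bound the rate through the acceptance probability.

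We keep the idea of a rough target, but must defeat all Gaussian measures at once. For this we use a random family of half-spaces, as Nazarov [15] did for Gaussian perimeter. We must also allow candidates centred far from the current state, for which the jump distance says nothing about the rate.

Our second result, Theorem 7.1, concerns the starting point. In [18] the discretization is shown to be uniformly ergodic only under a condition which amounts to Gaussian or lighter tails, although the diffusion needs no such condition. We prove that every Metropolis-adjusted Gaussian scheme fails to be uniformly ergodic when the tails are heavier than Gaussian. For stretched exponential tails we find the optimal dependence on the starting point. Earlier necessary conditions concern chains of random walk type [11, 14], or Gaussian candidates centred at the current state [13].

## 2 Diffusions and their Gaussian discretizations

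Let \(\pi\) be a positive continuous density on \(\mathbb R^d\). Under the usual regularity conditions it is stationary for
\[
dX(t)=b(X(t))\,dt+\sigma(X(t))\,dW(t),\qquad b=\tfrac12\big(\operatorname{div}(\sigma\sigma^T)+\sigma\sigma^T\nabla\log\pi\big).
\tag{1}
\]
A *Gaussian kernel* is \(Q(x,\cdot)=N(\mu_x,\Sigma_x)\), where \(\mu_x\) and the positive definite matrix \(\Sigma_x\) are measurable in \(x\). We write \(q(x,y)\) for its density.

A *Gaussian Hastings–Metropolis chain* \(P\) draws \(y\) from \(Q(x,\cdot)\), moves there with probability \(\alpha(x,y)\), and otherwise stays at \(x\). Here \(\alpha\) is any measurable function with values in \([0,1]\) such that
\[
\pi(x)q(x,y)\alpha(x,y)=\pi(y)q(y,x)\alpha(y,x),\qquad x,y\in\mathbb R^d.
\tag{2}
\]
This includes the usual rule, Barker's rule and their lazy versions.

We write \(\|\cdot\|\) for total variation distance, with values in \([0,1]\), and \(\operatorname{Gap}(P)\) for the right spectral gap in \(L^2(\pi)\). The mixing time from a warm start is
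\[
T(P)=\min\{n:\ \|\nu P^n-\pi\|\le\tfrac14\ \text{ for all probability measures }\nu\le20\pi\}.
\]

**Example 1** *Langevin candidates.* MALA takes \(\mu_x=x+\frac h2\nabla\log\pi(x)\) and \(\Sigma_x=hI\). Tamed and proximal versions change \(\mu_x\), and the candidates of [8] change both parameters. □

**Example 2** *Changing the diffusion.* The Euler scheme for (1), and the local linearization of [18], are Gaussian kernels for every nonsingular \(\sigma\). For strictly log-concave \(\pi\propto e^{-V}\), a natural choice is \(\sigma\sigma^T=(\nabla^2V)^{-1}\). This Newton–Langevin diffusion converges at a rate which does not depend on the conditioning of \(V\) [6]. □

**Example 3** *The exponential class.* Take \(d=1\) and \(\pi(x)\propto e^{-\gamma|x|^\beta}\) for large \(|x|\). By [18, Theorem 3.2] some diffusion is uniformly ergodic for every \(\beta>0\). The corresponding result for the discretization, [18, Theorem 6.2], requires \(\beta\ge2\). □

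## 3 Rates of convergence in high dimensions

Let \(\mathcal C(d,\kappa)\) be the class of densities \(\pi\propto e^{-V}\) with \(V\) smooth and
\[
I\preceq\nabla^2V\preceq\kappa I,\qquad \operatorname{tr}\nabla^2V\le2d.
\]
For \(\kappa=2\) the trace condition is automatic. For larger \(\kappa\) it allows about \(d/\kappa\) stiff directions at each point, and these may change from point to point.

**Theorem 3.1** *There are absolute constants \(c,C,d_0\) such that, for \(d\ge d_0\) and \(2\le\kappa\le d\), some \(\pi\in\mathcal C(d,\kappa)\) has the following properties.*

*(i) Every Gaussian Hastings–Metropolis chain for \(\pi\) satisfies*
\[
\operatorname{Gap}(P)\le\frac{C\log^3d}{\sqrt{\kappa d}},\qquad T(P)\ge\frac{c\sqrt{\kappa d}}{\log^3d}.
\]

*(ii) If \(Q\) is a Gaussian kernel with \(\Sigma_x\succeq hI\) for all \(x\), where \(h\ge C\log^3d/\sqrt{\kappa d}\), then \(\|\nu Q-\pi\|\ge1-2d^{-2}\) for every probability measure \(\nu\).*

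Part (ii) applies to unadjusted schemes. Above this step size, no correction of the drift can bring the stationary distribution near \(\pi\).

Chen and Gatmiry [5] consider targets with Cheeger constant \(\psi\) whose Hessian has norm at most \(\kappa\) and trace at most \(\Upsilon\). For fixed warmness and accuracy, they show that lazy MALA with a suitable step mixes in \(\tilde O(\sqrt{\kappa\Upsilon}/\psi^2)\) steps, where the tilde hides logarithms. Since \(\nabla^2V\succeq I\) bounds \(\psi\) below by an absolute constant, we obtain

**Corollary 3.2** *For \(d\ge d_0\) and \(2\le\kappa\le d\),*
\[
\sup_{\pi\in\mathcal C(d,\kappa)}\ \inf_P\ T(P)=\tilde\Theta\big(\sqrt{\kappa d}\,\big),
\]
*where the infimum is over all Gaussian Hastings–Metropolis chains for \(\pi\). Lazy MALA attains this order.* □

The chain is chosen after the target, so the obstacle is not a lack of information about \(\pi\).

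**Example 2 (ctd.)** No Gaussian Hastings–Metropolis discretization of the Newton–Langevin diffusion, or of any other, has a worst-case rate free of \(\kappa\) in the range \(\kappa\le d\). Taking \(\kappa=d\) gives a strongly log-concave target on which all of them need of order \(d/\log^3d\) steps. □

From now until the end of Section 6 we write
\[
L=\log d,\qquad\omega=\sqrt{\kappa d},
\]
and take \(d\) large. The class of Gaussian Hastings–Metropolis chains is preserved by dilations, so we work with a target concentrated near the unit sphere. Theorem 3.1 rests on the following geometric fact.

**Proposition 3.3** *There are a density \(\pi\), whose dilation by \(\sqrt{4d/5}\) is in \(\mathcal C(d,\kappa)\), a Borel set \(B\subset\{\frac12\le|x|\le2\}\), and a number \(\delta\) with \(d^{-2}\le\delta\le CL^3/\omega\), such that:*

*(a) \(\pi(B^c)\le d^{-2}\);*

*(b) \(\mathbb E\big[(X\cdot X')^2/(|X|^2|X'|^2)\big]\le1/100\) for independent \(X,X'\sim\pi\);*

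*(c) for every Gaussian measure \(\gamma\) there is a point \(z\) with \(\int_B\min(|y-z|^2,1)\,\gamma(dy)\le\delta\);*

*(d) \(\gamma(B)\le d^{-2}\) for every Gaussian measure with covariance \(\succeq(\delta/d)I\).*

Thus \(B\) carries almost all of \(\pi\), but any one Gaussian meets it essentially in a small cluster. We deduce the theorem in Section 4 and prove the proposition in Sections 5 and 6.

## 4 A slowly varying function of the chain

The cluster belonging to the candidate at \(x\) need not be near \(x\). However, reversibility places \(x\) in the cluster belonging to the next state. This makes a symmetric function of the state and its cluster vary slowly.

**Proof of Theorem 3.1** Part (ii) follows from (a) and (d) after dilation.

For (i), use (c) to choose a measurable \(z(x)\) with
\[
\int_B\min(|y-z(x)|^2,1)\,Q(x,dy)\le2\delta.
\]
One may take the first suitable point in a fixed countable dense set.

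Put \(F(x)=xx^T/|x|^2\), with \(F(0)\) any rank one orthogonal projection, and give matrices the Hilbert–Schmidt norm. Then \(|F|=1\) and \(\langle F(x),F(y)\rangle\ge0\). Also
\[
|F(y)-F(z)|^2\le8\min(|y-z|^2,1),\qquad y\in B.
\]

By (2), the measure \(J(dx,dy)=\pi(x)q(x,y)\alpha(x,y)\,dx\,dy\) is symmetric, and its marginals are at most \(\pi\). Splitting according to whether \(y\in B\), we get
\[
\int|F(y)-F(z(x))|^2\,J(dx,dy)\le16\delta+2\pi(B^c)\le18\delta.
\]
Now define \(G(x)=F(x)+F(z(x))\). We have
\[
G(y)-G(x)=[F(y)-F(z(x))]-[F(x)-F(z(y))],
\]
and the two brackets have the same norm in \(L^2(J)\). For the stationary chain, therefore,
\[
\mathbb E|G(X_1)-G(X_0)|^2\le72\delta.
\tag{3}
\]
By positivity \(|G|^2\ge2\), and by (b) \(|\mathbb EG|\le|\mathbb EF|+1\le1.1\). So the entries of \(G\) have total variance at least \(0.79\), and (3) gives \(\operatorname{Gap}(P)\le46\delta\).

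We turn to the mixing time. Since \(1-\lambda^n\le n(1-\lambda)\) on \([-1,1]\), the spectral theorem extends (3) to
\[
\mathbb E|G(X_n)-G(X_0)|^2\le72n\delta;
\]
this is the Markov type inequality of Ball [1]. Let \(\hat G=G/|G|\). Since \(|G|\ge\sqrt2\), we have \(|\hat G(x)-\hat G(y)|\le|G(x)-G(y)|/\sqrt2\). Positivity and (b) also give
\[
|\mathbb E\hat G|\le\big|\mathbb E[F/|G|]\big|+1/\sqrt2\le1.1/\sqrt2.
\]

Following [10], let \(\Gamma\) be a standard Gaussian matrix and put \(E=\{x:\langle\Gamma,G(x)\rangle>0\}\). The probability that \(x\in E\) and \(y\notin E\) is the angle between \(G(x)\) and \(G(y)\), as a fraction of a full turn. It lies between
\[
\big(1-\langle\hat G(x),\hat G(y)\rangle\big)/6.3\qquad\text{and}\qquad|\hat G(x)-\hat G(y)|/4.
\]
Writing \(e_n(E)=\mathbb P(X_0\in E,X_n\notin E)\), we obtain
\[
\mathbb E_\Gamma[\pi(E)\pi(E^c)]\ge\frac{1-0.605}{6.3}>0.062,\qquad\mathbb E_\Gamma[e_n(E)]\le1.5\sqrt{n\delta}.
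\]
If \(n\delta\le10^{-5}\), some \(E\) thus satisfies \(\pi(E)\pi(E^c)\ge0.05+2e_n(E)\). This inequality is unchanged on replacing \(E\) by \(E^c\), so assume \(\pi(E)\le\frac12\). Then \(\nu=\pi(\cdot\mid E)\le20\pi\), and
\[
\nu P^n(E^c)=e_n(E)/\pi(E)<\tfrac12\pi(E^c).
\]
Hence \(\|\nu P^n-\pi\|>\frac14\), and \(T(P)>10^{-5}/\delta\). □

## 5 Construction of the target

We use four absolute constants, to be fixed in the order \(C_0\) (large), \(\eta\) (small), \(a\) (large), \(C_1\) (large). Other constants in Lemmas 5.1–6.1 do not depend on these unless indicated, though the meaning of "\(d\) large" may. Set
\[
\varepsilon=\sqrt{\kappa/d},\qquad m=\frac{aL}{\varepsilon^2},\qquad t^2=\frac{\eta\omega}{aL},\qquad k=C_0m,\qquad w=\frac{C_1L}{\omega}.
\]
Then \(\varepsilon\le1\), \(m\ge aL\) and \(t^2\le d\). Also \(t\to\infty\) and \(w\to0\), uniformly in \(\kappa\). We will often use
\[
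\varepsilon^2m=aL,\qquad\varepsilon mt^2=\eta d,\qquad\varepsilon m=o(d).
\tag{4}
\]

Let \(\varphi\) be the standard normal density. Let \(\Pi\) be a Poisson process on \(\mathbb R^{d+1}\) with finite intensity
\[
\Lambda=\frac{mt}{\varphi(t)}\,N(0,I_{d+1}).
\]
For a unit vector \(\theta\) put \(s_v(\theta)=t(v\cdot\theta-t)\). The image of \(\Lambda\) under \(v\mapsto s_v(\theta)\) is
\[
m\,e^{-s-s^2/(2t^2)}\,ds.
\tag{5}
\]
Sums over \(v\) run over \(\Pi\). We use the formula \(\log\mathbb E\exp\sum_vg(v)=\int(e^g-1)\,d\Lambda\). For \(g\ge0\) it gives
\[
\log\mathbb E\exp\Big(-\sum_vg(v)+\int g\,d\Lambda\Big)=\int(e^{-g}-1+g)\,d\Lambda\le\tfrac12\int g^2\,d\Lambda.
\tag{6}
\]

Let \(f(s)=e^{3s}/9\) for \(s\le0\), and \(f(s)=\frac19+\frac s3+\frac{s^2}2\) for \(s\ge0\). Then \(f\) is positive, increasing and convex, and \(f''(s)=\min(e^{3s},1)\le3f'(s)\).

For \(x\in\mathbb R^d\) write \((x,1)=\rho\theta\), where \(\rho=\rho(x)=\sqrt{1+|x|^2}\) and \(\theta=\theta(x)\) is a unit vector. Put
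\[
\ell_v(x)=\rho\,s_v(\theta)=t\,v\cdot(x,1)-t^2\rho(x),
\]
and define
\[
S(x)=\sum_vf(\ell_v(x)),\qquad W_b(x)=kb+\sum_vf(\ell_v(x)-b),\qquad W(x)=\min_{b\ge0}W_b(x).
\]
Clearly \(0\le W\le S\). The first order condition in \(b\) shows that
\[
\sum_vf'(\ell_v(x)-b)\le k\ \text{ at the minimizer},\qquad W(x)=S(x)\ \text{ if }\sum_vf'(\ell_v(x))\le k.
\tag{7}
\]
The field \(S\) supplies the roughness. The minimization over \(b\) controls the curvature at exceptional points.

By (5), \(\bar S=\mathbb ES\) is a function of \(\rho\) which is at most \(Cm\rho^2\), and whose first two derivatives are bounded by \(Cm\rho\) and \(Cm\). Hence \(\|\nabla^2\bar S\|_{op}\le Cm\).

Finally, let \(u(0)=0\) and
\[
u'(r)=\Big(\frac78-\frac1d\Big)r+\frac\kappa8\min\Big\{\Big(r-1+\frac1\kappa\Big)_+,\frac2\kappa\Big\}.
\]
Our target is \(\pi\propto e^{-V}\), with
\[
V(x)=d\,u(|x|)+\varepsilon\big(W(x)-\bar S(x)\big).
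\tag{8}
\]

**Lemma 5.1** *With probability at least \(1-e^{-d}\), all \(v\in\Pi\) satisfy \(|v|^2\le Cd\), and for all unit vectors \(\theta,e\in\mathbb R^{d+1}\)*
\[
\sum_vf''(s_v(\theta))\big[1+((v-t\theta)\cdot e)^2\big]\le C(m+dL).
\tag{9}
\]

**Proof** The total mass of \(\Lambda\) is at most \(e^d\). A chi-squared tail bound therefore gives the first assertion with probability at least \(1-e^{-2d}\).

Fix \(\theta\) and \(e\). The component of \(v-t\theta\) along \(\theta\) is \(s/t\), where \(s=s_v(\theta)\). So \(((v-t\theta)\cdot e)^2\le\zeta^2+s^2/t^2\), where under \(\Lambda\) the variable \(\zeta\) is standard normal and independent of \(s\). Let \(g(v)\) denote the summand in (9). Since \(f''\le1\), convexity of the exponential and (5) give
\[
\int(e^{g/4}-1)\,d\Lambda\le\sqrt2\,e^{1/4}\,m\int f''(s)e^{-s}\,ds\le3m.
\]
Hence the sum exceeds \(12m+4y\) with probability at most \(e^{-y}\).

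Take \(y=CdL\) and a union bound over \(d^{-2}\)-nets for \(\theta\) and \(e\). When \(|v|^2\le Cd\), passing to the nearest net points changes \(s_v\) by \(O(1/d)\) and \((v-t\theta)\cdot e\) by at most \(1\). Since \(\log f''\) is Lipschitz, each summand changes by a bounded factor. □

**Lemma 5.2** *If \(\eta\) is small enough, depending on \(C_0\), then on the event of Lemma 5.1 \(V\) has a Lipschitz gradient and, almost everywhere,*
\[
\tfrac45d\,I\preceq\nabla^2V\preceq\tfrac45\kappa d\,I,\qquad\operatorname{tr}\nabla^2V\le\tfrac85d^2.
\]

**Proof** Substituting \(b'=b+t^2\rho(x)\) gives
\[
W(x)+kt^2\rho(x)=\min_{b'\ge t^2\rho(x)}\Big[kb'+\sum_vf\big(t\,v\cdot(x,1)-b'\big)\Big].
\]
This is a partial minimum of a jointly convex function over a convex set, so it is convex. Since \(0\preceq\nabla^2\rho\preceq I\), we get \(\nabla^2W\succeq-kt^2I\).

Next, \(\ell_v\) is concave, and its gradient consists of the first \(d\) coordinates of \(t(v-t\theta)\). Hence
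\[
\nabla^2W_b\preceq\sum_vf''(\ell_v-b)\,\nabla\ell_v\nabla\ell_v^T.
\tag{10}
\]
For \(b\ge0\) and \(\rho\ge1\) we have \(f''(\rho s-b)\le f''(s)\). So (9) bounds the right side of (10) by \(Ct^2(m+dL)I\). The minimum \(W\) inherits this semiconcavity bound, and therefore has a Lipschitz gradient.

At a point where \(W\) is twice differentiable, the minimizing \(W_b\) touches it from above. By (10), (7) and \(f''\le3f'\), it follows that \(\operatorname{tr}\nabla^2W\le Ckt^2d\).

Now use (4) and \(dL/m\le\kappa\). For small \(\eta\), the Hessian of \(\varepsilon(W-\bar S)/d\) lies between \(-I/20\) and \(\kappa I/20\), and has trace at most \(d/20\).

The Hessian of \(u(|x|)\) has radial eigenvalue in \([\frac78-\frac1d,\frac78+\frac\kappa8]\) and tangential eigenvalues in \([\frac78-\frac1d,\frac98]\). Adding these bounds and using \(2\le\kappa\le d\) proves the lemma. □

We next locate the mass of \(\pi\). Let \(\pi_0\propto e^{-du(|x|)}\), and put
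\[
\mathcal S=\{x:\ ||x|-1|\le w\},\qquad D=\varepsilon(S-\bar S),\qquad Z=\int e^{-\varepsilon(W-\bar S)}\,d\pi_0.
\]
For \(|x|\le2\) and \(\lambda>0\), equations (4)–(6) give absolute constants \(c_2,C_2\) with
\[
\mathbb Ee^{-D(x)}\ge d^{c_2a},\qquad\mathbb Ee^{-\lambda D(x)}\le d^{C_2\lambda^2a}.
\tag{11}
\]
For the lower bound, restrict the integral in (6) to \(0\le s\le1\) and use \(\varepsilon\le1\). Define
\[
A=\tfrac12c_2aL,\qquad B=\{x\in\mathcal S:\ D(x)\le-A\}.
\]

**Lemma 5.3** *Let \(C_0\) be a large absolute constant, and let \(C_1\) be large depending on \(a\). With probability at least \(\frac12d^{-4C_2a}\), we have \(Z\ge1\) and \(\pi(B^c)\le8d^{-c_2a/2}\).*

**Proof** Under \(\pi_0\), the radius has density proportional to \(e^{-g}\), where \(g(r)=du(r)-(d-1)\log r\). We have \(g'(1)=0\) and \(g''\ge d/2\). Moreover \(g''\ge\kappa d/8\) for \(|r-1|\le1/\kappa\), and \(g''\le C\kappa d\) for \(|r-1|\le\frac12\).

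The radial density is therefore at most \(Cd\,e^{-(g(r)-g(1))}\), and
\[
g(1\pm w)-g(1)\ge\tfrac1{16}\min(\kappa dw^2,\ dw)\ge C_1L/16.
\]
By convexity of \(g\), we can choose \(C_1\) so that \(\pi_0(\mathcal S^c)\le d^{-6C_2a}\).

Let \(Z_1=\int_{\mathcal S}e^{-D}d\pi_0\), so that \(Z_1\le Z\). By (11) and Jensen's inequality, \(\mathbb EZ_1\ge\frac12d^{c_2a}\) and \(\mathbb EZ_1^2\le d^{4C_2a}\). The Paley–Zygmund inequality gives
\[
\mathbb P\big(Z_1\ge\tfrac14d^{c_2a}\big)\ge d^{-4C_2a}.
\tag{12}
\]

Let \(Z_2\) be the part of the integral \(Z\) coming from \(\mathcal S^c\cup\{W\ne S\}\). We bound its mean in three pieces.

(i) Points outside \(\mathcal S\) with \(|x|\le2\) and \(W=S\) contribute at most \(d^{C_2a}\pi_0(\mathcal S^c)\le d^{-5C_2a}\), by (11).

(ii) For \(|x|\le2\), (5) gives \(\int(e^{f'(\ell_v(x))/5}-1)\,d\Lambda\le Cm\). By (7), \(\mathbb P(W(x)\ne S(x))\le e^{Cm-k/5}\). The integrand is at most \(e^{\varepsilon\bar S}\le e^{Cm}\). For large \(C_0\), these points contribute at most \(e^{-5C_2m}\le d^{-5C_2a}\).

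(iii) For \(|x|=r>2\) the integrand is at most \(e^{o(d)r^2}\), while \(g(r)-g(1)\ge d(r-1)^2/4\). These points contribute at most \(e^{-cd}\).

Hence \(\mathbb P(Z_2>1)\le3d^{-5C_2a}\). Finally \(Z\pi(B^c)\le e^A+Z_2\), and the lemma follows from (12). □

## 6 Gaussian measures of the typical set

Put \(\ell^2=C_3L/t^2\), where \(C_3\) is an absolute constant fixed in the next proof. Call a Gaussian measure with covariance eigenvalues \(\sigma_i^2\) *wide* if
\[
\sum_i\min(\sigma_i^2/\ell^2,1)>20L,
\]
and *narrow* otherwise.

**Lemma 6.1** *If \(a\) is large enough, then with probability at least \(1-2e^{-d}\) the conclusions of Lemma 5.1 hold and every wide Gaussian measure satisfies \(\gamma(B)\le d^{-2}\).*

**Proof** We work first with the larger set
\[
B'=\{x:\ ||x|-1|\le2w,\ D(x)\le-A/2\}.
\]

*Separated points.* For \(|x|\le2\) we have \(f(\ell_v(x))\le Ce^{s_v(\theta(x))/2}\). For unit vectors \(\theta,\theta'\), the Gaussian moment generating function gives
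\[
\int e^{(s_v(\theta)+s_v(\theta'))/2}\,\Lambda(dv)=\frac{mt}{\varphi(0)}\,e^{-t^2|\theta-\theta'|^2/8}.
\]
On \(\{|x|\le2\}\) we have \(|\theta(x)-\theta(y)|\ge c|x-y|\). We may therefore fix \(C_3\) so that
\[
\int f(\ell_v(x))f(\ell_v(y))\,\Lambda(dv)\le md^{-3}\qquad\text{if }|x|,|y|\le2,\ |x-y|\ge\ell.
\]
Let \(x_1,\dots,x_j\), with \(j\le d^3\), be points of this ball at mutual distances at least \(\ell\). By (6),
\[
\mathbb E\exp\Big(-\lambda\sum_iD(x_i)\Big)\le\exp(C\lambda^2jaL).
\]
Markov's inequality, with \(\lambda\) a small absolute constant, gives
\[
\mathbb P(x_1,\dots,x_j\in B')\le e^{-cjaL}\le d^{-4j},
\tag{13}
\]
provided \(a\) is large.

*One wide Gaussian.* Let \(Y\sim\gamma\), with \(\gamma\) wide. Since \(\log(1+2y)\ge\min(y,1)\), every \(x\) satisfies
\[
\mathbb P(|Y-x|\le\ell)\le e\,\mathbb Ee^{-|Y-x|^2/\ell^2}\le e\prod_i(1+2\sigma_i^2/\ell^2)^{-1/2}\le e\,d^{-10}.
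\]
Draw \(N=d^3\) independent points from \(\gamma\), independently of \(\Pi\). Call a point *fresh* if it is at distance at least \(\ell\) from all earlier ones. Given the earlier points, it fails to be fresh with probability at most \(e\,d^{-7}\). Applying (13) to the fresh points, we find
\[
\mathbb E[\gamma(B')^N]\le\mathbb E\big[d^{-4\,\#\{\text{fresh points}\}}\big]\le(d^{-4}+e\,d^{-7})^N.
\]
Hence
\[
\mathbb P(\gamma(B')>d^{-3})\le(2/d)^{d^3}.
\tag{14}
\]

*All wide Gaussians.* Suppose first that \(|\mu|>d^5\) or \(\|\Sigma^{1/2}\|_{op}>d^5\), where \(\mu,\Sigma\) are the parameters of \(\gamma\). Projecting on the direction of \(\mu\), or on the top eigenvector, shows that \(\gamma(|y|\le2)\le Cd^{-5}\).

The remaining wide Gaussians have a \(d^{-10}\)-net in the parameters \((\mu,\Sigma^{1/2})\), consisting of at most \(e^{Cd^2L}\) wide Gaussians. By (14), all members of the net satisfy \(\gamma(B')\le d^{-3}\), except on an event of probability at most \(e^{-d}\).

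On the event of Lemma 5.1, for \(|x|\le2\), we have \(f'(\ell_v(x))\le Cd\,f''(s_v(\theta))\) and \(|\nabla\ell_v|\le Cd\). By (9), \(D\) is then \(d^5\)-Lipschitz on this ball.

Couple \(Y=\mu+\Sigma^{1/2}\xi\) with the corresponding variable \(Y'\) for the nearest member of the net, using the same standard normal \(\xi\). Then \(|Y-Y'|\le d^{-9}\), except with probability at most \(e^{-d}\). When this holds, \(Y\in B\) implies \(Y'\in B'\). So \(\gamma(B)\le d^{-3}+e^{-d}\). □

A narrow Gaussian may still be long in a few directions. The thinness of the shell \(\mathcal S\) deals with these.

**Lemma 6.2** *For every narrow Gaussian measure \(\gamma\) there is a point \(z\) with*
\[
\int_{\mathcal S}\min(|y-z|^2,1)\,\gamma(dy)\le20L\ell^2+CL^{3/2}w.
\]

**Proof** Use orthonormal coordinates in which the components \(Y_i\sim N(\mu_i,\sigma_i^2)\) are independent. For indices with \(\sigma_i\le\ell\), put \(z_i=\mu_i\). Together these contribute at most \(20L\ell^2\).

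There are at most \(20L\) other indices. Fix one, and let \(p\) be the density of \(Y_i\). Given the other coordinates, the event \(Y\in\mathcal S\) confines \(Y_i^2\) to an interval of length \(4w\). Changing variables to \(Y_i^2\), we get for any \(g\ge0\)
\[
\mathbb E[g(Y_i);\,Y\in\mathcal S]\le4w\sup_{y\ne0}\frac{g(y)p(y)}{|y|}.
\]

If \(|\mu_i|\le10\sqrt L\,\sigma_i\), take \(z_i=0\) and \(g(y)=y^2\). The supremum is at most \(C\sqrt L\).

Otherwise take \(z_i=\mu_i\) and \(g(y)=(y-\mu_i)^2\,\mathbb 1\{|y-\mu_i|\le|\mu_i|/2\}\). The supremum is at most \(C\sigma_i/|\mu_i|\le C\). The omitted event has probability at most \(2d^{-12}\le w\).

In both cases \(\mathbb E[\min((Y_i-z_i)^2,1);\,Y\in\mathcal S]\le C\sqrt L\,w\). Summing over these indices proves the lemma. □

**Proof of Proposition 3.3** Fix the constants, with \(c_2a\ge6\). The event of Lemma 5.3 has probability greater than \(2e^{-d}\). So some realization of \(\Pi\) satisfies the conclusions of Lemmas 5.1, 5.2, 5.3 and 6.1 together.

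Convolve \(V\) with a smooth symmetric kernel of sufficiently small support. This preserves the bounds of Lemma 5.2 and changes the density by a factor at most \(2\). The dilated target is then in \(\mathcal C(d,\kappa)\), and (a) follows from Lemma 5.3.

On \(B\) we have \(d\pi/d\pi_0\le2e^{\varepsilon\bar S}\le e^{o(d)}\). For each unit vector \(e\), rotational symmetry gives \(\pi_0(|x\cdot e|\ge|x|/20)\le2e^{-d/800}\). The same set therefore has \(\pi\)-measure \(o(1)\), uniformly in \(e\), and (b) follows.

Finally take \(\delta=21L\ell^2+CL^{3/2}w\), which is of order \(L^3/\omega\). Then (c) follows from Lemma 6.1 for wide Gaussians and from Lemma 6.2 for narrow ones. A Gaussian with covariance \(\succeq(\delta/d)I\) is wide, which gives (d). □

## 7 Dependence on the starting point

We now fix \(d\ge1\) and consider uniform ergodicity. If \(\pi(x)\le Ce^{-c|x|^2}\), an independence sampler with a sufficiently dispersed Gaussian candidate is uniformly ergodic [14]. For heavier tails, no dependence of the candidate on the state can recover this property.

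**Theorem 7.1** *Let \(\pi\) be a positive continuous density on \(\mathbb R^d\).*

*(i) If \(\log\pi(x)=o(|x|^2)\), then for every Gaussian Hastings–Metropolis chain and every \(n\),*
\[
\lim_{|x|\to\infty}\|P^n(x,\cdot)-\pi\|=1.
\]
*In particular no such chain is uniformly ergodic.*

*(ii) Suppose that \(c|x|^\beta\le-\log\pi(x)\le C|x|^\beta\) for large \(|x|\), where \(0<\beta<2\). Put*
\[
T_\beta(x)=\frac{2\log\log|x|}{\log\frac2{2-\beta}},
\]
*and let \(0<\delta<1\). As \(|x|\to\infty\), every Gaussian Hastings–Metropolis chain satisfies*
\[
\|P^{\lfloor(1-\delta)T_\beta(x)\rfloor}(x,\cdot)-\pi\|\to1,
\]
*and some such chain satisfies*
\[
\|P^{\lceil(1+\delta)T_\beta(x)\rceil}(x,\cdot)-\pi\|\to0.
\]

**Proof** Define
\[
\tau(x)=|\mu_x|+\|\Sigma_x\|_{op}^{1/2},\qquad H(x)=\pi(x)(\det\Sigma_x)^{-1/2},
\]
and let \(C_K\) be the set where \(|x|\), \(\tau(x)\) and \(H(x)\) are all at most \(K\). Then \(\pi(C_K)\to1\) as \(K\to\infty\). Fix \(K\ge e\).

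For \(0<\epsilon\le\frac14\), call a move from \(x\) to \(y\) *regular* if
\[
|\Sigma_x^{-1/2}(y-\mu_x)|^2\le1/\epsilon,\qquad|y|\ge\epsilon\tau(x),\qquad\alpha(x,y)\ge\epsilon.
\]
From any state, the chain makes an irregular move with probability at most \((d+3)\epsilon\). The first condition contributes \(d\epsilon\), by Markov's inequality, and the third contributes \(\epsilon\). The second contributes \(2\epsilon\): project on the top eigenvector of \(\Sigma_x\) if \(\|\Sigma_x\|_{op}^{1/2}\ge\tau(x)/2\), and on the direction of \(\mu_x\) otherwise.

For a regular move, (2) gives \(\pi(y)q(y,x)\ge\epsilon\,\pi(x)q(x,y)\). Writing \(\xi=\Sigma_y^{-1/2}(x-\mu_y)\), we obtain
\[
\tfrac12|\xi|^2\le\log H(y)-\log H(x)+2/\epsilon,\qquad|x|^2\le\tau(y)^2(1+|\xi|^2).
\tag{15}
\]

Suppose that the chain is in \(C_K\) at time \(n\), having made only regular moves. Let \(x_0,\dots,x_j\), with \(j\le n\), be its successive distinct states. Put \(r_i=\max(|x_i|,K)\) and \(r_{j+1}=K\). Then \(\tau(x_i)\le r_{i+1}/\epsilon\) for \(0\le i\le j\).

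By (15), \(\log H\) falls by at most \(2/\epsilon\) at each move, so \(\log H(x_{i+1})\le\log K+2(j-i-1)/\epsilon\). Also \(-\log H\le-\log\pi+d\log\tau\). Substituting these bounds in (15) gives, for \(i<j\),
\[
|x_i|^2\le\frac{r_{i+2}^2}{\epsilon^2}\Big[1+2\log K+\frac{4n}\epsilon+2d\log\frac{r_{i+1}}\epsilon-2\log\pi(x_i)\Big].
\tag{16}
\]

For (i), fix \(n\) and \(\epsilon\). Since \(\log\pi(x)=o(|x|^2)\), (16) bounds \(r_i\) in terms of \(r_{i+1}\) and \(r_{i+2}\). Backward induction bounds \(|x_0|\) by a constant. From any more distant starting point, therefore, \(P^n(x,C_K)\le(d+3)n\epsilon\). Letting \(\epsilon\to0\) and then \(K\to\infty\) proves (i).

For the lower bound in (ii), take \(n=\lfloor(1-\delta)T_\beta(x)\rfloor\) and \(\epsilon=n^{-2}\), and write \(y_i=\log r_i\). Now (16) gives
\[
(2-\beta)y_i\le2y_{i+2}+\log y_{i+1}+C\log n.
\]
Let \(\lambda_0=(1-\beta/2)^{-1/2}\), so that \(T_\beta(x)=\log\log|x|/\log\lambda_0\). Choose \(\lambda>\lambda_0\) with \((1-\delta)\log\lambda<\log\lambda_0\). Since \(2/\lambda^2<2-\beta\), backward induction gives \(y_i\le C'\lambda^{j-i}\log n\) for a sufficiently large constant \(C'\).

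Thus \(\log|x|\le C'\lambda^n\log n\), which is false for large \(|x|\). So \(P^n(x,C_K)\le(d+3)/n\to0\), and again we let \(K\to\infty\).

For the upper bound use the usual acceptance rule, with
\[
Q(x,\cdot)=N\big(0,\,s(x)^2I\big),\qquad s(x)=(1+|x|)^p.
\]
Choose \(p>1/\lambda_0\), \(b>0\) and \(p'\) such that
\[
p(p-b)>1-\beta/2,\qquad p+b<p'<1,\qquad\log\lambda_0<(1+\delta/2)\log(1/p').
\]
This is possible with \(p\) and \(p'\) near \(1/\lambda_0\) and \(b\) small.

Let \(r=|x|\) be large. Except with probability \(Cr^{-b}\), the candidate satisfies \(r^{p-b}\le|y|\le r^{p'}\). In that case \(s(y)\le s(x)\), and the logarithm of the Hastings ratio is at least
\[
cr^\beta-C(1+r^{p'\beta})-\tfrac12r^{2-2p(p-b)}>0.
\]
So the move is accepted, and \(\log|x|\) shrinks by a factor of at least \(p'\).

Along such a descent, until it enters the ball of large radius \(R\), the failure probabilities sum to at most \(C\sum_{i\ge0}R^{-b/p'^i}\). This tends to \(0\) as \(R\to\infty\). If there is no failure, the ball is entered within \((1+\delta/2)T_\beta(x)+1\) steps.

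It remains to check that convergence is uniform on this ball. There the rejection probability is at most some \(r_*<1\), and \(q(x,y)\le Cg(y)\) for a fixed Gaussian density \(g\). Conditioning on the first accepted move gives
\[
\sup_{|x|\le R}\|P^{2n}(x,\cdot)-\pi\|\le r_*^n+\frac C{1-r_*}\int g(y)\,\|P^n(y,\cdot)-\pi\|\,dy.
\]
The chain is irreducible and aperiodic, so it converges from every starting point [20], and the right side tends to \(0\). Since the number of remaining steps tends to infinity with \(|x|\), this completes the proof. □

**Example 3 (ctd.)** In the exponential class, a uniformly ergodic Gaussian Hastings–Metropolis chain exists if and only if \(\beta\ge2\). Part (i) also rules out such a chain for every \(t\) distribution.

For \(\beta<2\), the linearized scheme of [18] for a uniformly ergodic diffusion takes \(x\) to a point of size about \(|x|^{1-\beta/2}\) in one step. By part (ii), a Metropolis-adjusted scheme needs, asymptotically, two steps for each such contraction. □

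## 8 Scope of the bounds

Theorem 3.1 is a worst-case statement. On smooth product targets, Gaussian candidates achieve scalings as good as \(d^{1/5}\) [8]. If the trace condition is removed from \(\mathcal C(d,\kappa)\), our lower bound still holds, while the upper bound for MALA becomes \(\tilde O(\kappa\sqrt d)\) [22]. The two agree up to logarithms for bounded \(\kappa\). We have not determined the optimal power of \(\kappa\) for that larger class.

Both theorems use reversibility and a single Gaussian candidate at each state, except for Theorem 3.1(ii), which needs no reversibility. They do not cover mixtures of candidates, such as the random step sizes of [17], or Hamiltonian trajectories with several steps.

Other constructions do pass both barriers. For bounded \(\kappa\), \(\tilde O(d^{1/3})\) gradient evaluations suffice [4], and for \(\kappa=2\) and fixed accuracy a subpolynomial number suffice [16]. A nonlinear change of variables gives uniform ergodicity for polynomial tails [2]. Our results show that these gains cannot be obtained by changing only the diffusion and its Metropolis-adjusted Gaussian discretization.

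## References

[1] K. Ball. Markov chains, Riesz transforms and Lipschitz maps. *Geom. Funct. Anal.*, 2:137–172, 1992.

[2] M. Brešar and A. Mijatović. Diffeomorphic Markov chain Monte Carlo: fast mixing for heavy-tailed distributions. arXiv:2608.04284, 2026.

[3] A. Brown and G.L. Jones. Lower bounds on the rate of convergence for accept-reject-based Markov chains in Wasserstein and total variation distances. arXiv:2212.05955, 2022.

[4] F. Chen, S. Chewi, A. Rakhlin and M.S. Zhang. Exact simulation of diffusions and improved algorithms for log-concave sampling. arXiv:2608.05022, 2026.

[5] Y. Chen and K. Gatmiry. A simple proof of the mixing of Metropolis-adjusted Langevin algorithm under smoothness and isoperimetry. arXiv:2304.04095, 2023.

[6] S. Chewi, T. Le Gouic, C. Lu, T. Maunu, P. Rigollet and A. Stromme. Exponential ergodicity of mirror-Langevin diffusions. *Advances in Neural Information Processing Systems*, 33, 2020.

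[7] S. Chewi, C. Lu, K. Ahn, X. Cheng, T. Le Gouic and P. Rigollet. Optimal dimension dependence of the Metropolis-adjusted Langevin algorithm. arXiv:2012.12810, 2020.

[8] A. Durmus, G.O. Roberts, G. Vilmart and K.C. Zygalakis. Fast Langevin based algorithm for MCMC in high dimensions. *Ann. Appl. Probab.*, 27:2195–2237, 2017.

[9] M. Girolami and B. Calderhead. Riemann manifold Langevin and Hamiltonian Monte Carlo methods. *J. R. Stat. Soc. Ser. B*, 73:123–214, 2011.

[10] M.X. Goemans and D.P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM*, 42:1115–1145, 1995.

[11] S.F. Jarner and R.L. Tweedie. Necessary conditions for geometric and polynomial ergodicity of random-walk-type Markov chains. *Bernoulli*, 9:559–578, 2003.

[12] Y.T. Lee, R. Shen and K. Tian. Lower bounds on Metropolized sampling methods for well-conditioned distributions. arXiv:2106.05480, 2021.

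[13] S. Livingstone. Geometric ergodicity of the random walk Metropolis with position-dependent proposal covariance. arXiv:1507.05780, 2015.

[14] K.L. Mengersen and R.L. Tweedie. Rates of convergence of the Hastings and Metropolis algorithms. *Ann. Statist.*, 24:101–121, 1996.

[15] F. Nazarov. On the maximal perimeter of a convex set in \(\mathbb R^n\) with respect to a Gaussian measure. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1807, 169–187. Springer, 2003.

[16] OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math, 2026.

[17] Q. Qin. A spectral gap for Metropolis-adjusted Langevin algorithm with a uniformly randomized step size. arXiv:2609.05847, 2026.

[18] O. Stramer and R.L. Tweedie. Geometric and subgeometric convergence of diffusions with given stationary distributions, and their discretizations. Preprint, 1997. Published as Langevin-type models I, *Methodol. Comput. Appl. Probab.*, 1:283–306, 1999. Theorem numbers refer to the preprint.

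[19] O. Stramer and R.L. Tweedie. Langevin-type models II: self-targeting candidates for MCMC algorithms. *Methodol. Comput. Appl. Probab.*, 1:307–328, 1999.

[20] L. Tierney. Markov chains for exploring posterior distributions. *Ann. Statist.*, 22:1701–1762, 1994.

[21] J. Vogrinc and W.S. Kendall. Counterexamples for optimal scaling of Metropolis–Hastings chains with rough target densities. arXiv:1910.09485, 2019.

[22] K. Wu, S. Schmidler and Y. Chen. Minimax mixing time of the Metropolis-adjusted Langevin algorithm for log-concave sampling. *J. Mach. Learn. Res.*, 23, 2022.
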